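# Convergence of Value Aggregation Beyond the Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Value aggregation guarantees that some policy in its sequence imitates the expert up to the error of the policy class. The last policy is known to share this guarantee when a stability constant $\theta$ is less than one. For $\theta>1$ the sequence can fail to converge, and its equilibria are intractable to find. We show that the threshold can nevertheless be removed. When past losses are aggregated through their maximum, the policy sequence converges for every $\theta$, and its total excess over the classical guarantee is bounded by a constant. A second rule bounds the excess of the $N$th policy by $e^{-\Omega(N/(1+\theta))}$ for every $N$, and by $O(\sqrt{\ln N/N})$ after $N$ sampled episodes. We prove matching lower bounds for both rates when $\theta>1$. Our rules use the values of the losses in addition to their gradients, and we show that this is necessary. Finally, a moving regularizer extends convergence to general convex losses without bias.

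## 1 INTRODUCTION

In imitation learning (IL), a learner uses an expert policy $\pi^*$ to solve a sequential decision problem. Value aggregation (Ross et al., 2011; Ross and Bagnell, 2014) alternates between running the current policy and fitting a new one to all the data collected so far. After $N$ rounds, the *best* policy in the sequence has cost at most $J(\pi^*)+T(\epsilon+\tilde O(1/N))$, where $T$ is the horizon and $\epsilon$ is the error of the policy class. In practice, however, one wants to use the *last* policy.

Cheng and Boots (2018) asked whether the last policy has a similar guarantee. They found that the answer depends on a stability constant $\theta$, the ratio of the sensitivity of the state distribution to the curvature of the loss. If $\theta<1$, the sequence converges and the excess loss of the last policy is $O(N^{2(\theta-1)})$. If $\theta>1$, the sequence can diverge. They restore stability by regularization, at the price of an additive bias or a multiplied class error.

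Later work suggests that this threshold is final. Similar conditions govern gradient-based IL (Lee et al., 2018) and retraining in performative prediction (Perdomo et al., 2020), which has the same mathematical form. Beyond the threshold, finding a policy that is optimal on its own distribution is PPAD-hard and needs exponentially many rounds (Cheng et al., 2020; Anagnostides et al., 2026). Anchored fixed-point iterations leave a residual proportional to $1-1/\theta$ (Bravo et al., 2026). The vanishing bounds that hold for every $\theta$ concern averages or mixtures of policies (Cheng et al., 2019; Farina and Perdomo, 2026a). In particular, Farina and Perdomo (2026b) find a $\delta$-stable mixture in $\tilde O(d\ln(1/\delta))$ rounds in dimension $d$, and collapse it to one stable policy when $\theta\le1$. A good member of a mixture can be selected afterwards, but the policies that were run need not converge or be good.

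In this paper we show that the last policy can attain the classical guarantee for every $\theta$. The hardness results do not apply, because a policy need not be an equilibrium to satisfy that guarantee. In Section 4 we identify the actual obstruction, which is that the usual updates ignore the values of the losses. In Section 5 we analyze two rules that use them. The first takes a maximum over past losses and never selects among policies. The second may return once to an earlier policy, and it gives an optimal rate for every policy that is run, in both deterministic and stochastic problems. The deterministic bounds do not depend on the dimension. In Section 6 we remove strong convexity and continuity as well.

Several ingredients are borrowed. Minimizing the maximum of past losses is the cutting-plane method of Kelley (1960) and Blankenship and Falk (1976). Giving extra weight to the newest loss is the optimism of Rakhlin and Sridharan (2013). Our second rule builds on an observation of Anagnostides et al. (2022) for bimatrix games: optimistic dynamics either approach an equilibrium or have negative regret.

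## 2 PROBLEM SETUP

Consider a decision problem with horizon $T$ and expected total cost $J(\pi)$. Let $d_\pi$ be the joint distribution of state and time under $\pi$, with time uniform on $\{0,\dots,T-1\}$. Let $A_{\pi^*|t}$ be the advantage function of the expert. Policies $\pi_x$ are parametrized by a nonempty closed convex subset $\mathcal X$ of a Banach space. Define
$$F(y,x)=\mathbb E_{s,t\sim d_{\pi_y}}\mathbb E_{a\sim\pi_x}\big[A_{\pi^*|t}(s,a)\big].$$
The performance difference lemma (Kakade and Langford, 2002) gives
$$J(\pi_x)=J(\pi^*)+T\,F(x,x).$$
In round $n$ the learner runs $x_n$ and receives the function $f_n=F(x_n,\cdot)$. Sampling is treated in Section 5.4. We write
$$V_n=F(x_n,x_n),\qquad \Delta_n=\|x_n-x_{n-1}\|,\qquad (a)_+=\max\{a,0\}.$$

Every function $F$ arises from a problem with $T=2$. Let $\pi_x$ play the action $x$ twice. The first action is free and becomes the state. The second costs $2F(s,a)$. The expert has an extra action that is always free. Hence we may specify hard instances by giving $F$ alone.

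## 3 VALUE AGGREGATION

### 3.1 Motivation

We use the assumptions formulated by Cheng and Boots (2018). The first two are those of the classical guarantee.

**Assumption 1.** For every $y$, the function $F(y,\cdot)$ is $\alpha$-strongly convex and $G$-Lipschitz.

**Assumption 2.** For every finite sequence $y_1,\dots,y_N$ in $\mathcal X$, we have $\min_x\frac1N\sum_nF(y_n,x)\le\epsilon$.

**Assumption 3.** For all $y,y'$, the function $F(y,\cdot)-F(y',\cdot)$ is $\beta\|y-y'\|$-Lipschitz.

For differentiable losses, Assumption 3 says that the gradient in the second argument is $\beta$-Lipschitz in the first. The stability constant is $\theta=\beta/\alpha$.

AggreVaTe is the rule $x_{n+1}=\arg\min_x\sum_{k\le n}f_k(x)$. Its classical guarantee is $\min_{n\le N}V_n\le\epsilon+\tilde O(1/N)$. We seek the same benchmark $\epsilon$ for $V_N$.

For $\theta<1$, Cheng and Boots obtain the smaller benchmark $\sup_y\min_xF(y,x)$. That benchmark is out of reach for $\theta>1$: for $F(y,x)=\frac12\|x-B(y)\|^2$ with $B:\mathcal X\to\mathcal X$, attaining it means finding a fixed point of $B$.

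Although Assumption 2 concerns averages, it also controls maxima. Proofs omitted from the text are in the appendix.

**Lemma 1.** Suppose that Assumption 2 holds and that each $f_k$ is convex and bounded. Then $\inf_x\max_{k\le n}f_k(x)\le\epsilon$ for every $n$.

Thus the minimum of any weighted average of past losses, or of their maximum, is a computable lower bound on the unknown $\epsilon$.

### 3.2 Algorithms

Both algorithms start from an arbitrary $x_1$ and keep an aggregate loss $M_n$, with $M_1=f_1$. For a parameter $\eta\in[0,1]$ and $q=1-\eta$, they update
$$x_{n+1}=\arg\min_{x\in\mathcal X}\Psi_{n+1}(x),\qquad \Psi_{n+1}=qM_n+\eta f_n. \tag{1}$$
We write $L_n=\min_xM_n(x)$ for the training loss.

**Max aggregation** uses $M_n=\max\{M_{n-1},f_n\}$.

**Certified aggregation** uses $M_n=qM_{n-1}+\eta f_n$ and adds one test. If $V_k\le L_n$ for some $k\le n$, it stops updating and runs $x_k$ in all later rounds. The test uses only the training data and requires storing one policy.

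In both cases $L_n\le\epsilon$ by Lemma 1.

## 4 WHAT PREVENTS CONVERGENCE?

All our hard instances have the same form. Let $\mathcal X$ be a bounded set in a Hilbert space, let $B$ be a $\theta$-Lipschitz map on $\mathcal X$, and let $w\in\mathcal X$. Put
$$F_w(y,x)=\tfrac12\|x-B(y)\|^2-\tfrac12\|w-B(y)\|^2. \tag{2}$$
Assumptions 1 and 3 hold with $\alpha=1$, $\beta=\theta$ and $G=\sup_{x,y}\|x-B(y)\|$. Since $F_w(y,w)=0$ for all $y$, Assumption 2 holds with $\epsilon=0$. The class contains a policy that is as good as the expert on every distribution.

**A Motivating Example.** Let $\mathcal X$ be the unit disc in $\mathbb C$, let $B(y)$ be the projection of $(2+2i)y$ onto $\mathcal X$, and let $w=x_1=1$. AggreVaTe averages the points $B(x_k)$. By induction $|x_n|\ge1/\sqrt2$, and
$$x_{n+1}=\frac{x_n}{|x_n|}\Big(\big(1-\tfrac1n\big)|x_n|+\tfrac1ne^{i\pi/4}\Big).$$
The argument of $x_n$ increases by $\Theta(1/n)$ in each round. Hence $B(x_n)$ comes arbitrarily close to $w$ infinitely often, while $|x_n-B(x_n)|\ge1/\sqrt2$ always. It follows that $\limsup V_n\ge1/4$, although $\epsilon=0$.

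The policy $w$ enters (2) only through a term that is constant in $x$, so AggreVaTe never sees it. Call a learner *value-blind* if it observes each $f_n$ only up to an additive constant. This includes aggregation with prescribed weights or regularizers, mirror descent, and extragradient methods. All of them can fail above the threshold.

**Proposition 1.** For every $\theta>1$ there is $c>0$ with the following property. For any value-blind learner, possibly randomized, there is an instance with $\alpha=1$, $G=2$, $\beta=\theta$ and $\epsilon=0$ on which either $\{x_n\}$ almost surely fails to converge, or $\lim V_n\ge c$ with positive probability.

*Proof.* Let $\mathcal X$ be the unit ball of $\ell_2$. Benyamini and Sternfeld (1983) proved that there is a Lipschitz map $B_0:\mathcal X\to\mathcal X$ with $\inf_x\|B_0(x)-x\|>0$. For small $\kappa>0$, the map $B=(1-\kappa)I+\kappa B_0$ is $\theta$-Lipschitz, and $\rho=\inf_x\|B(x)-x\|$ is positive.

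The law of $\{x_n\}$ is the same on all the instances $F_w$. Suppose that $x_n$ converges to some $x_\infty$ with positive probability. Since $\mathcal X$ is separable, there is a $w$ such that, with positive probability, $x_n$ converges and $\|B(x_\infty)-w\|\le\rho/2$. On that event, $V_n\to F_w(x_\infty,x_\infty)\ge3\rho^2/8$. ∎

## 5 THEORETICAL ANALYSIS

### 5.1 Guarantee on the Last Policy

Call round $n$ a *violation* if $V_n>\epsilon$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, with any $\theta$. Run max aggregation with $\eta=1/(1+2\theta)$. Then $\{x_n\}$ converges, and
$$\sum_{n=1}^\infty(V_n-\epsilon)_+\le(1+2\theta)\frac{G^2}\alpha .$$
If round $n$ is the $k$th violation, then
$$V_n\le\epsilon+(1+2\theta)\frac{G^2}{\alpha}\exp\Big(-\frac{k-1}{1+2\theta}\Big).$$
In particular, $\limsup_NJ(\pi_{x_N})\le J(\pi^*)+T\epsilon$.

Unlike a regret bound, this sum does not allow good policies to compensate for bad ones. The theorem does not say when the violations occur. Certified aggregation gives a bound at every round.

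**Theorem 2.** Suppose that Assumptions 1–3 hold, with any $\theta$. Run certified aggregation with $\eta=1/(4+4\theta)$. Then $\{x_n\}$ converges, and for every $N\ge1$,
$$F(x_N,x_N)\le\epsilon+100(1+\theta)^3\frac{G^2}\alpha\exp\Big(-\frac{N-2}{4+4\theta}\Big).$$

For $\theta\ge1$, the exponents in both theorems are optimal up to a universal factor. This remains true if only the best policy has to be good.

**Theorem 3.** For every $\theta>0$ and every deterministic learner, there is an instance with $\alpha=1$, $\beta=\theta$, $G=2+2\theta$ and $\epsilon=0$ on which $V_N\ge\frac12e^{-2(N-1)/\theta}$ for all $N\ge1$.

### 5.2 Proof of Theorem 1

We first collect some standard facts. Say that $h$ is *$(\ell,c)$-Lipschitz* if $|h(u)-h(u')|\le\ell\|u-u'\|+c$ for all $u,u'$.

**Lemma 2.** Let $\psi,\phi,\psi_1,\psi_2,\dots$ be Lipschitz and $\alpha$-strongly convex on $\mathcal X$. Each has a unique minimizer. Let $x$ minimize $\psi$.

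(a) $\psi(u)\ge\psi(x)+\frac\alpha2\|u-x\|^2$ for all $u$.

(b) If $\phi-\psi$ is $(\ell,c)$-Lipschitz, then for all $u$,
$$\phi(u)\ge\phi(x)+\tfrac\alpha2\|u-x\|^2-\ell\|u-x\|-c.$$
Moreover, $\phi(x)-\min\phi\le\frac{\ell^2}{2\alpha}+c$ and $\|x-\arg\min\phi\|\le\frac\ell\alpha+\sqrt{c/\alpha}$.

(c) If $\phi$ is $G$-Lipschitz, then $\phi(u')\ge\phi(u)-G\|u'-u\|+\frac\alpha2\|u'-u\|^2$ for all $u,u'$. Hence $\phi(u)-\min\phi\le\frac{G^2}{2\alpha}$, and $\mathcal X$ is bounded.

(d) If $\psi_1\le\psi_2\le\cdots$ and their minima are bounded, then their minimizers converge to a minimizer of $\sup_n\psi_n$.

The next lemma is the main step. A policy that is worse than the training loss raises that loss, up to a term involving the step lengths. A policy that is better makes the next step shorter.

**Lemma 3.** For max aggregation and $n\ge2$,
$$L_n-L_{n-1}\ge\eta(V_n-L_{n-1})_++\tfrac\alpha2\Delta_{n+1}^2-\eta\beta\Delta_n\Delta_{n+1}.$$

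*Proof.* Since $f_n\le\Psi_{n+1}\le M_n$, every $n\ge1$ satisfies
$$L_n\ge\Psi_{n+1}(x_{n+1})\ge f_n(x_{n+1}). \tag{3}$$

Suppose first that $V_n\ge L_{n-1}$. Let $\phi=qM_{n-1}+\eta f_n$. Then $\phi\le\Psi_{n+1}$, and $\phi-\Psi_n=\eta(f_n-f_{n-1})$ is $\eta\beta\Delta_n$-Lipschitz. By (3) and Lemma 2(b),
$$L_n\ge\phi(x_{n+1})\ge\phi(x_n)+\tfrac\alpha2\Delta_{n+1}^2-\eta\beta\Delta_n\Delta_{n+1}.$$
The claim follows because $\phi(x_n)\ge qL_{n-1}+\eta V_n$.

Now suppose that $V_n<L_{n-1}$. Then $M_n(x_n)=M_{n-1}(x_n)$. The function $qM_n+\eta f_{n-1}$ is at least $\Psi_n$ and equals it at $x_n$, so it is also minimized at $x_n$. It differs from $\Psi_{n+1}$ by $\eta(f_n-f_{n-1})$. Lemma 2(b) therefore gives $\Delta_{n+1}\le\eta\theta\Delta_n$. So the right side of the claim is nonpositive. The left side is nonnegative because $M_n\ge M_{n-1}$. ∎

*Proof of Theorem 1.* Define the potential
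$$P_n=\epsilon-L_n+\tfrac\alpha4\Delta_{n+1}^2\ge0 .$$
Our choice of $\eta$ gives $\eta\beta=\alpha q/2$. Hence
$$\eta\beta\Delta_n\Delta_{n+1}\le\tfrac\alpha4\Delta_{n+1}^2+\tfrac{\alpha q}4\Delta_n^2,$$
and Lemma 3 becomes
$$P_n+\eta(V_n-L_{n-1})_+\le\epsilon-L_{n-1}+\tfrac{\alpha q}4\Delta_n^2 .$$
Thus $P_n\le P_{n-1}$ for all $n\ge2$. At a violation we can write $V_n-L_{n-1}=(V_n-\epsilon)+(\epsilon-L_{n-1})$, which gives
$$P_n+\eta(V_n-\epsilon)\le qP_{n-1}. \tag{4}$$

To start the recursion, (3) and Lemma 2(c) give, for every $n\ge1$,
$$P_n+V_n-\epsilon\le G\Delta_{n+1}-\tfrac\alpha4\Delta_{n+1}^2\le G^2/\alpha .$$
Apply this at the first violation and (4) at the later ones. At the $k$th violation we obtain $P_n+\eta(V_n-\epsilon)\le q^{k-1}G^2/\alpha$. Telescoping the same inequalities gives $\eta\sum_n(V_n-\epsilon)_+\le G^2/\alpha$. This proves both bounds.

It remains to prove convergence. The functions $M_n$ are $G$-Lipschitz on a bounded set, with minima at most $\epsilon$. So $M_\infty=\sup_nM_n$ is finite, $G$-Lipschitz and $\alpha$-strongly convex. For $n\le\infty$ define
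$$R_n(y)=\arg\min_x\{qM_n(x)+\eta F(y,x)\}.$$
By Lemma 2(b), each $R_n$ is Lipschitz with constant $\eta\theta\le\frac12$. Let $x_\infty$ be the fixed point of $R_\infty$. By Lemma 2(d), $R_n(x_\infty)\to x_\infty$. Since $x_{n+1}=R_n(x_n)$,
$$\|x_{n+1}-x_\infty\|\le\tfrac12\|x_n-x_\infty\|+\|R_n(x_\infty)-x_\infty\|.$$
Therefore $x_n\to x_\infty$. ∎

### 5.3 Proof of Theorem 2

We allow inexact losses, which we will need for sampling. Suppose that in round $n$ the learner receives a number $e_n\ge0$ and an $\alpha$-strongly convex, $G$-Lipschitz function $g_n$ such that
$$f_n-e_n\le g_n\le f_n\quad\text{on }\mathcal X. \tag{5}$$
The algorithm uses $g_n$ in place of $f_n$, and its test becomes $g_k(x_k)+e_k\le L_n$. A policy that passes the test satisfies $V_k\le L_n\le\epsilon$.

Write $M_n=\sum_{k\le n}p_{n,k}g_k$, where $p_{n,1}=q^{n-1}$ and $p_{n,k}=\eta q^{n-k}$ for $k\ge2$. These weights sum to one. Put
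$$\bar e_n=\sum_{k\le n}p_{n,k}e_k,\qquad E_n=q^{n-1}\frac{G^2}\alpha+4\bar e_n .$$
We show that, as long as no policy passes the test, the iterates approach an equilibrium.

**Proposition 2.** Let $\eta=1/(4+4\theta)$. If no policy has passed the test by the end of round $n$, then
$$\Delta_{n+1}\le7\sqrt{\frac{E_n}{\alpha\eta}},\qquad V_{n+1}\le\min f_{n+1}+100(1+\theta)^3E_n .$$

*Proof.* We have $q\ge\frac34$ and $\eta\theta\le\frac14$. Let $z_k$ minimize $M_k$. Put $a_k=\|x_k-z_k\|$ and $b_k=\|x_k-z_{k-1}\|$, so that $\Delta_k\le a_{k-1}+b_k$.

*Step 1: one round.* For $k\ge2$, the function $M_k-\Psi_k=\eta(g_k-g_{k-1})$ is $(\eta\beta\Delta_k,\ \eta(e_k+e_{k-1}))$-Lipschitz. Parts (b) and (a) of Lemma 2 give
$$L_k\ge M_k(x_k)+\tfrac\alpha2a_k^2-\eta\beta\Delta_ka_k-\eta(e_k+e_{k-1}),$$
$$M_k(x_k)\ge qL_{k-1}+\tfrac{\alpha q}2b_k^2+\eta g_k(x_k).$$
Also $\eta\beta\Delta_ka_k\le\frac\alpha8(a_{k-1}^2+b_k^2+2a_k^2)$. Combining these,
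$$L_k\ge qL_{k-1}+\eta\big(g_k(x_k)-e_k-e_{k-1}\big)+\tfrac\alpha8\big(2a_k^2+2b_k^2-a_{k-1}^2\big). \tag{6}$$

*Step 2: summation.* Multiply (6) by $q^{n-k}$ and sum over $2\le k\le n$. The error terms total at most $(1+1/q)\bar e_n\le\frac73\bar e_n$. The quadratic terms total $\frac\alpha8$ times
$$2a_n^2-2q^{n-1}a_1^2+\sum_{k=2}^nq^{n-k}\big((2q-1)a_{k-1}^2+2b_k^2\big).$$
Here $(2q-1)a_{k-1}^2+2b_k^2\ge\frac12a_{k-1}^2+2b_k^2\ge\frac25\Delta_k^2$ by the Cauchy–Schwarz inequality.

Lemma 2 gives $L_1\ge g_1(x_1)-G^2/(2\alpha)$ and $a_1\le G/\alpha$. Since the test fails for every $k\le n$,
$$\sum_{k\le n}p_{n,k}\,g_k(x_k)\ge L_n-\bar e_n .$$
Thus $L_n$ cancels from the summed inequality, leaving
$$\frac\alpha4a_n^2+\frac\alpha{20}\sum_{k=2}^nq^{n-k}\Delta_k^2\le\frac34q^{n-1}\frac{G^2}\alpha+\frac{10}3\bar e_n\le E_n. \tag{7}$$

*Step 3: the next policy.* Let $r=\sqrt{E_n/(\alpha\eta)}$. Following Cheng and Boots (2018), measure the spread of the past policies by $S_n=\sum_kp_{n,k}\|x_n-x_k\|$. The triangle inequality gives $S_n\le\sum_{k=2}^nq^{n-k+1}\Delta_k$. By Cauchy–Schwarz and (7), using $\eta\le\frac14$,
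$$S_n\le\sqrt{20}\,r,\qquad a_n\le r .$$

The function $M_n-f_n$ is $(\beta S_n,\bar e_n)$-Lipschitz, and $\eta e_n\le\bar e_n$. Hence $\Psi_{n+1}-M_n=\eta(g_n-M_n)$ is $(\eta\beta S_n,2\bar e_n)$-Lipschitz. By Lemma 2(b),
$$b_{n+1}\le\tfrac14S_n+\sqrt{2\bar e_n/\alpha}\le\tfrac14S_n+r/\sqrt8 .$$
Therefore
$$S_n+\Delta_{n+1}\le\big(\tfrac54\sqrt{20}+1+1/\sqrt8\big)r\le7r,$$
which proves the first claim.

Finally, $\Psi_{n+1}-f_{n+1}$ is $(\beta(S_n+\Delta_{n+1}),2\bar e_n)$-Lipschitz. Lemma 2(b) gives
$$V_{n+1}-\min f_{n+1}\le\frac{49\beta^2r^2}{2\alpha}+2\bar e_n\le\big(98\theta^2(1+\theta)+\tfrac12\big)E_n .$$
This proves the second claim. ∎

*Proof of Theorem 2.* Take $e_n=0$, and note that $\min f_N\le\epsilon$. The case $N=1$ is Lemma 2(c). Let $N\ge2$. If the test has been passed by round $N-1$, then $V_N\le\epsilon$. Otherwise, Proposition 2 applies with $E_{N-1}=q^{N-2}G^2/\alpha$. The sequence is either eventually constant or has geometrically decaying step bounds, so it converges. ∎

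### 5.4 Stochastic Problems

Now suppose that one episode of the policy $y$ yields a random loss with mean $F(y,\cdot)$.

**Assumption 4.** Each sampled loss is $\alpha$-strongly convex and $G$-Lipschitz. For every $y$, $m$ and $p\in(0,1)$, with probability at least $1-p$, the mean of $m$ independent samples is uniformly within $\sigma\sqrt{(C_{\mathcal X}+\ln(1/p))/m}$ of $F(y,\cdot)$.

For bounded losses this is the usual uniform convergence bound, with $C_{\mathcal X}$ measuring the complexity of the class.

Run certified aggregation with $\eta=1/(4+4\theta)$, using $\lceil q^{-n}\rceil$ episodes in round $n$. Set
$$e_n=2\sigma\sqrt{q^n\big(C_{\mathcal X}+\ln(n(n+1)/p)\big)},$$
and let $g_n$ be the mean of the sampled losses minus $e_n/2$. Let $\tilde x_N$ be the policy run in the $N$th episode.

**Theorem 4.** Suppose that Assumptions 1–4 hold, with any $\theta$. With probability at least $1-p$, the sequence $\{\tilde x_N\}$ converges and, simultaneously for all $N\ge1$,
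$$F(\tilde x_N,\tilde x_N)\le\epsilon+O\left((1+\theta)^{7/2}\sigma\sqrt{\frac{C_{\mathcal X}+\ln(2N/p)}N}+\frac{(1+\theta)^4G^2}{\alpha N}\right).$$
The hidden constant is universal.

At failure probability $p=N^{-K}$, the excess is $O(\sqrt{\ln N/N})$. Above the threshold, no method does better, even one that runs arbitrary policies and selects its output afterwards.

**Theorem 5.** For every $\theta>1$ there are $c,K>0$ such that the following holds for all large $N$. Consider any randomized learner that runs $N$ episodes and outputs a policy $\hat x$. There is an instance of dimension $O(\ln N)$ that satisfies Assumptions 1–4 with $\alpha=G=C_{\mathcal X}=1$, $\sigma=\sqrt2$, $\beta=\theta$ and $\epsilon=0$, on which
$$\Pr\Big(F(\hat x,\hat x)\ge c\sqrt{\ln N/N}\Big)\ge N^{-K}.$$

Mixtures of policies attain the faster rate $\tilde O(1/N)$ for strongly convex losses (Farina and Perdomo, 2026a,b). At this level of confidence, that rate cannot be transferred to a single policy. Requiring the single policy to be the last one costs nothing further in $N$.

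If a rate at every round is not needed, one can omit the test, the knowledge of $\theta$, and Assumption 3.

**Proposition 3.** Suppose that Assumptions 1 and 2 and condition (5) hold. Run max aggregation on the losses $g_n$ with $\eta=0$. Then $\{x_n\}$ converges. For every $\delta>0$, at most $2G^2/(\alpha\delta)$ rounds satisfy $V_n>\epsilon+e_n+\delta$.

Under Assumption 4, using $n$ episodes in round $n$ gives (5) with $e_n\to0$, with any prescribed confidence. Then $\limsup V_n\le\epsilon$.

## 6 REGULARIZATION

Strong convexity fails when some state distributions do not determine all the parameters. A fixed regularizer would restore it but would bias the limit. We avoid this bias by letting the center of the regularizer move.

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with Euclidean diameter at most one. Suppose that each $F(y,\cdot)$ is convex and $1$-Lipschitz. The Steiner point of a nonempty compact convex set $K$ is
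$$\operatorname{st}(K)=d\int h_K(u)\,u\,du,$$
where $h_K$ is the support function of $K$ and $u$ is uniform on the unit sphere. This point lies in $K$. Bubeck et al. (2020) used it to follow nested convex sets with bounded total movement.

After round $n$, put
$$M_n=\max_{k\le n}f_k,\qquad U_n=\min_{k\le n}V_k,\qquad K_n=\{x\in\mathcal X:M_n(x)\le U_n\}.$$
The sets $K_n$ are nested. If $K_n$ is empty, then $U_n<\min M_n\le\epsilon$, and we run a policy attaining $U_n$ in all later rounds. Otherwise, let $s_n=\operatorname{st}(K_n)$ and $\lambda_n=n^{1/5}$, and set
$$x_{n+1}=\arg\min_{x\in\mathcal X}\Big\{M_n(x)+\frac{\lambda_n}2\|x-s_n\|^2\Big\}. \tag{8}$$

**Theorem 6.** In this setting, Assumption 2 alone implies that $\{x_n\}$ converges. There are numbers $\tau_n\ge0$ with $\sum_n\tau_n\le1+d/2$ such that, for all $n\ge2$,
$$V_n\le\epsilon+7d^{1/4}(n-1)^{-1/5}+\tau_n .$$
In particular, $\limsup V_n\le\epsilon$.

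The state distribution may depend on the policy in an arbitrary, even discontinuous, way.

## 7 CONCLUSION

The classical guarantee of value aggregation can be attained by a convergent policy sequence at every value of the stability constant. The threshold $\theta=1$ limits learners that ignore loss values. For learners that use them, $\theta$ determines the speed of convergence, and we have identified the optimal deterministic exponent up to a constant and the optimal dependence on the sample size.

These results use the classical benchmark $\epsilon$, and the limiting policy need not be optimal on its own distribution. They also require advantages, since $Q$-values determine each loss only up to a constant. We have not optimized the polynomial factors in $\theta$ or the rate in Theorem 6. Policy classes with nonconvex losses are not covered.

# Appendix

## A Proofs

*Proof of Lemma 1.* Let $L=\inf_x\max_kf_k(x)$. The set
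$$\{v\in\mathbb R^n:\text{some }x\text{ has }f_k(x)\le v_k\text{ for all }k\}$$
is convex and disjoint from $(-\infty,L)^n$. A separating hyperplane gives a probability vector $p$ with $\sum_kp_kf_k\ge L$ on $\mathcal X$. Assumption 2, applied to sequences with repetitions, bounds the infimum of any rationally weighted average by $\epsilon$. Since the $f_k$ are bounded, this extends to the weights $p$. Hence $L\le\epsilon$. ∎

*Proof of Lemma 2.* Strong convexity means that, for $t\in(0,1)$,
$$\phi(u')\ge\phi(u)+\frac{\phi(u+t(u'-u))-\phi(u)}t+\frac\alpha2(1-t)\|u'-u\|^2 .$$
Bounding the quotient below by $-G\|u'-u\|$ and letting $t\to0$ gives the inequality in (c). Exchanging $u$ and $u'$ and adding shows that $\mathcal X$ has diameter at most $2G/\alpha$. So the functions are bounded. Strong convexity at midpoints makes minimizing sequences Cauchy, so minimizers exist and are unique. At a minimizer the quotient is nonnegative, which gives (a).

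The first inequality in (b) follows from (a) and the bound on $\phi-\psi$. Minimizing its right side gives the second. For the third, let $s=\|x-\arg\min\phi\|$. The first inequality and (a), applied to $\phi$, give $\alpha s^2\le\ell s+c$. Hence $s\le\ell/\alpha+\sqrt{c/\alpha}$.

For (d), let $u_n$ minimize $\psi_n$. For $m>n$,
$$\min\psi_m\ge\psi_n(u_m)\ge\min\psi_n+\tfrac\alpha2\|u_m-u_n\|^2 .$$
The minima increase and are bounded, so $u_n$ converges to some $u$. For every $k$,
$$\psi_k(u)=\lim_n\psi_k(u_n)\le\lim_n\min\psi_n\le\inf_x\sup_n\psi_n(x).$$
Taking the supremum over $k$ completes the proof. ∎

*Proof of Theorem 3.* We use a resisting oracle (Nemirovski and Yudin, 1983) with a chain operator of the kind used in lower bounds for games (Ibrahim et al., 2020).

Let $\mathcal X$ be the unit ball of $\ell_2$. Let $u_1,u_2,\dots$ be orthonormal vectors, to be chosen below, and put $u_0=0$. Define
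$$Wu_i=\tfrac\theta2(u_{i+1}-u_{i-1})\qquad(i\ge1),$$
with $W=0$ on the orthogonal complement. The operator $W$ is skew-symmetric and has norm at most $\theta$.

Let $\rho\in(0,1)$ solve $2\rho=\theta(1-\rho^2)$. Then $\sinh(\ln(1/\rho))=1/\theta$, so $\rho\ge e^{-1/\theta}$. Define the unit vector
$$w=\sqrt{1-\rho^2}\sum_{i\ge1}\rho^{i-1}u_i .$$
The equation for $\rho$ makes all coordinates of $w-Ww$ vanish except the first. So $w-Ww=cu_1$, where $c$ depends only on $\theta$.

Use the instance (2) with
$$B(y)=w+W(y-w)=Wy+cu_1 .$$
It has $G\le2+2\theta$. By skew-symmetry,
$$F_w(x,x)=\tfrac12\|(I-W)(x-w)\|^2-\tfrac12\|W(x-w)\|^2=\tfrac12\|x-w\|^2 .$$

When the learner announces $x_n$, choose $u_n$ orthogonal to $x_1,\dots,x_n$ and to $u_1,\dots,u_{n-1}$. Then $x_n$ is orthogonal to every $u_i$ with $i\ge n$, and
$$B(x_n)=cu_1+\sum_{i<n}\langle x_n,u_i\rangle Wu_i\in\operatorname{span}\{u_1,\dots,u_n\}.$$
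Both this vector and its distance from $w$ are determined by $x_n$ and $u_1,\dots,u_n$. So $f_n$ does not depend on later choices, and the construction defines one instance consistent with all rounds. On that instance,
$$V_N\ge\tfrac12\sum_{i\ge N}\langle w,u_i\rangle^2=\tfrac12\rho^{2(N-1)}.\qquad∎$$

*Proof of Proposition 3.* The functions $M_n=\max_{k\le n}g_k$ increase, and $L_n\le\epsilon$. Their minimizers $x_{n+1}$ converge by Lemma 2(d).

For $t\in[0,1]$ we have $L_n\ge(1-t)M_{n-1}(x_{n+1})+tg_n(x_{n+1})$. Parts (a) and (c) of Lemma 2 give
$$L_n\ge(1-t)L_{n-1}+tg_n(x_n)-tG\Delta_{n+1}+\tfrac\alpha2\Delta_{n+1}^2\ge(1-t)L_{n-1}+tg_n(x_n)-\frac{t^2G^2}{2\alpha}.$$
With $t=1$ this also holds for $n=1$.

Let $n_j$ be the $j$th round with $V_n>\epsilon+e_n+\delta$. In such a round, $g_n(x_n)>\epsilon+\delta$. Put $H_j=\epsilon+\delta-L_{n_j}$, so that $H_j\ge\delta$. Since $L_n$ is nondecreasing,
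$$H_j\le(1-t)H_{j-1}+\frac{t^2G^2}{2\alpha}.$$
Taking $t=2/(j+1)$ gives $H_j\le2G^2/(\alpha(j+1))$ by induction. Hence $j\le2G^2/(\alpha\delta)$. ∎

## B Analysis of Stochastic Problems

### B.1 Proof of Theorem 4

Conditionally on the past, Assumption 4 shows that (5) fails in round $n$ with probability at most $p/(n(n+1))$. So it holds in all rounds with probability at least $1-p$. We work on this event.

Let $\Lambda_n=C_{\mathcal X}+\ln(n(n+1)/p)$. Then
$$\bar e_n\le2\sigma\sqrt{\Lambda_n}\Big(q^{n-1/2}+\eta\sum_{k=2}^nq^{n-k/2}\Big)\le2\sigma\sqrt{\Lambda_nq^n}\Big(1+\frac\eta{1-\sqrt q}\Big)\le6\sigma\sqrt{\Lambda_nq^n}.$$
Thus $\sum_n\sqrt{E_n}<\infty$. By Proposition 2, the sequence converges whether or not the test is ever passed.

The first round has at most two episodes, and Lemma 2(c) covers them. Suppose that episode $N$ belongs to round $n+1$, where $n\ge1$. Then $n<N$ and
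$$N\le\sum_{k\le n+1}2q^{-k}\le\frac{2q^{-n-1}}\eta .$$
Since $q\ge\frac34$, this gives $q^{n-1}\le4/(\eta N)$. Therefore
$$E_n\le\frac{4G^2}{\alpha\eta N}+48\sigma\sqrt{\frac{\Lambda_N}{\eta N}}.$$
Either the policy has passed the test and has loss at most $\epsilon$, or Proposition 2 bounds its excess by $100(1+\theta)^3E_n$. Substituting $\eta=1/(4+4\theta)$ proves the theorem. ∎

### B.2 Proof of Theorem 5

We use the randomized query lower bound for Brouwer fixed points in the Euclidean norm. It is due to Rubinstein (2016), extending Hirsch et al. (1989) and Babichenko (2016); see also Ganor et al. (2021, Section 1.4).

**Fact.** Give $[0,1]^d$ the norm $\|x\|^2=\frac1d\sum_ix_i^2$. There are constants $\lambda\ge1$ and $\rho_0,c_0>0$ such that the following holds for all large $d$. No randomized algorithm using at most $2^{c_0d}$ evaluations can, for every $\lambda$-Lipschitz map $B_0:[0,1]^d\to[0,1]^d$, output with probability at least $2/3$ a point $x$ with $\|B_0(x)-x\|\le\rho_0$.

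We shrink this problem until sampling noise hides the loss values. A learner that succeeds for every $w$ must then find an approximate fixed point.

*The instances.* Set
$$d=\Big\lceil\frac{\log_2N}{c_0}\Big\rceil,\quad r=\Big(\frac{\ln N}N\Big)^{1/4},\quad\kappa=\min\Big\{1,\frac{\theta-1}\lambda\Big\},\quad\rho=\kappa\rho_0 .$$
Let $\mathcal X=[0,r]^d$, which has diameter $r\le1$. Given $B_0$, damp it as in Anagnostides et al. (2026):
$$B(y)=(1-\kappa)y+\kappa rB_0(y/r).$$
This is a $\theta$-Lipschitz self-map of $\mathcal X$.

In the instance indexed by $w\in\mathcal X$, an episode of the policy $y$ returns the loss
$$x\mapsto\tfrac12\|x-B(y)\|^2+\xi,$$
where $\xi\in\{-1,1\}$ has mean $\mu=-\frac12\|w-B(y)\|^2$. The mean loss is $F_w(y,\cdot)$ from (2). Hoeffding's inequality gives Assumption 4 with the stated constants.

*Change of measure.* Fix $B_0$. Let $\mathbb P_w$ be the law of the interaction, including the learner's randomness. Let $\mathbb Q$ be its law when the signs $\xi$ are fair. This law does not depend on $w$.

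Under $\mathbb P_w$, each factor of the likelihood ratio $d\mathbb Q/d\mathbb P_w$ has conditional second moment
$$\frac1{1-\mu^2}\le e^{2\mu^2}\le e^{r^4/2}.$$
The whole ratio therefore has second moment at most $e^{Nr^4/2}\le N$. By Cauchy–Schwarz, every event $\mathcal A$ satisfies
$$\mathbb Q(\mathcal A)\le\sqrt{N\,\mathbb P_w(\mathcal A)}. \tag{9}$$

*Reduction.* Let $c=3\rho^2/8$, and let $\mathcal A_w$ be the event $F_w(\hat x,\hat x)\ge cr^2$. A regular grid gives a $(\rho r/2)$-net $Z\subset\mathcal X$ of size $\lceil1/\rho\rceil^d$, which is polynomial in $N$. Choose $K$, depending only on $\theta$, so that $|Z|N^{(1-K)/2}\le\frac13$ for large $N$.

Suppose, for a contradiction, that $\mathbb P_w(\mathcal A_w)<N^{-K}$ for every $B_0$ and $w$. By (9) and a union bound, with $\mathbb Q$-probability at least $2/3$, none of the events $\mathcal A_w$ with $w\in Z$ occurs. In that case, take $w\in Z$ nearest to $B(\hat x)$. Then
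$$\tfrac12\|\hat x-B(\hat x)\|^2<cr^2+\tfrac18\rho^2r^2=\tfrac12\rho^2r^2 .$$
Hence $\|B_0(\hat x/r)-\hat x/r\|<\rho_0$.

Under $\mathbb Q$, each episode can be simulated with one evaluation of $B_0$ and a fair coin. So we have found an approximate fixed point with $N\le2^{c_0d}$ evaluations, which contradicts the Fact. ∎

## C Proof of Theorem 6

For $n\ge2$ with $K_n$ nonempty, let $\tau_n=\|s_n-s_{n-1}\|$. Since the sets are nested,
$$\tau_n\le d\int(h_{K_{n-1}}-h_{K_n}).$$
Also $0\le\int h_K\le\frac12$ for every nonempty compact convex $K\subseteq\mathcal X$. So these $\tau_n$ sum to at most $d/2$.

Every round satisfies $V_n\le\min f_n+1\le\epsilon+1$. If some $K_n$ is empty, put $\tau_n=1$ at the first such round and $\tau_n=0$ afterwards. The claimed bound then holds from that round on, and the sequence is eventually constant.

Lemma 2(b), applied to (8), gives
$$\|x_{n+1}-s_n\|\le1/\lambda_n .$$
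If no $K_n$ is empty, then $s_n$ converges and hence so does $x_n$.

Now fix $n\ge2$ with $K_n$ nonempty. Since $f_n(s_n)\le U_n$,
$$V_n\le U_n+\|x_n-s_n\|\le U_n+(n-1)^{-1/5}+\tau_n. \tag{10}$$
It remains to bound $\delta=U_n-\epsilon$. We may assume $\delta>0$, and we know that $\delta\le1$. Let $P_k$ be the minimum value in (8) after round $k$. Fix $2\le k\le n$, and write
$$\lambda=\lambda_{k-1},\qquad\gamma=(V_k-M_{k-1}(x_k))_+ .$$

*A large $\gamma$ raises $P_k$.* The function $f_k-M_{k-1}$ is $2$-Lipschitz. At a point $x$ with $\|x-x_k\|=r$, Lemma 2(a) therefore gives
$$M_k(x)+\tfrac\lambda2\|x-s_{k-1}\|^2\ge P_{k-1}+\tfrac\lambda2r^2+(\gamma-2r)_+\ge P_{k-1}+\min\Big\{\frac{\lambda\gamma^2}{32},\frac\gamma2\Big\}.$$
The last step considers the cases $r\ge\gamma/4$ and $r<\gamma/4$.

The Moreau envelope $s\mapsto\min_{x\in\mathcal X}\{M_k(x)+\frac\lambda2\|x-s\|^2\}$ has gradient $\lambda(s-x(s))$, where $x(s)$ is the minimizer. By Lemma 2(b), this gradient has norm at most one on $\mathcal X$. The envelope is also nondecreasing in $\lambda$. Hence
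$$P_k-P_{k-1}+\tau_k\ge\min\{\lambda\gamma^2/32,\ \gamma/2\}. \tag{11}$$

*Either $\gamma$ is large or $U_k$ drops.* Move from $s_{k-1}$ a fraction $t=\delta/\lambda\le1$ of the way to a minimizer of $M_{k-1}$. Convexity, Lemma 1 and $U_{k-1}\ge\epsilon+\delta$ give
$$M_{k-1}(x_k)\le P_{k-1}\le(1-t)U_{k-1}+t\epsilon+\frac{\lambda t^2}2\le U_{k-1}-\frac{\delta^2}{2\lambda}.$$
Since $V_k\ge U_k$, at least one of $\gamma$ and $U_{k-1}-U_k$ is at least $\delta^2/(4\lambda)$. In either case, (11) yields
$$(P_k-P_{k-1}+\tau_k)+(U_{k-1}-U_k)\ge\frac{\delta^4}{512\,\lambda_{k-1}}.$$

Sum over $2\le k\le n$, using $P_n\le U_n$ and $U_1-P_1\le1$. This gives
$$\delta^4(n-1)^{4/5}\le512(1+d/2)\le768d .$$
Thus $\delta\le6d^{1/4}(n-1)^{-1/5}$. Substituting this into (10) completes the proof. ∎
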